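# SCAD-PENALIZED COMPLEX GAUSSIAN GRAPHICAL MODELS: THE ORACLE RATE AT ANY CONDITION NUMBER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the likelihood estimator with smoothly clipped absolute deviation (SCAD) penalty for a proper complex Gaussian graphical model with $p$ nodes, at most $s$ edges and $n$ samples. Earlier guarantees require a well-conditioned covariance matrix. We assume only bounded variances, and we analyze a specified local minimizer, which is the global minimizer when $n\gtrsim p$. For $n\gtrsim s\ln p$, its squared relative Frobenius error is $O((p+s+s_w\ln p)/n)$, where $s_w$ counts the weak edges. A bound in Bhattacharyya distance holds down to $n\asymp\sqrt s+\ln p$. We also give conditions, free of the condition number, under which the estimator equals the oracle maximum likelihood estimator. Examples show that the sparsity restrictions in the two error bounds are of the right order, and that the $\ell_1$ penalty can fail with a single edge.

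**Keywords:** Complex Gaussian graphical models; SCAD penalty; condition number; global minimizer; oracle rate.

## 1. INTRODUCTION

Let $x\sim\mathcal N_c(0,\Sigma_0)$ take values in $\mathbb C^p$, and put $\Omega_0=\Sigma_0^{-1}$. The conditional independence graph of $x$ contains $\{i,j\}$ exactly when $\Omega_{0ij}\ne0$ [1]. The task is to estimate $\Omega_0$ from $n$ independent samples when this graph has at most $s$ edges.

For real data, the Frobenius rate $r_n=\sqrt{(p+s)\ln p/n}$ was obtained in [2] for the $\ell_1$ penalty and in [3] for the SCAD penalty of [4]. Our starting point is Tugnait's complex result [5, Theorem 1], which shows that some local minimizer has error $O(r_n)$. It assumes that the eigenvalues of $\Sigma_0$ are bounded away from $0$ and $\infty$, that $r_n\to0$, and that every edge has size at least a multiple of $r_n$.

Sharper results are known for well-conditioned real models. The closest is that of Sun, Tan, Liu and Zhang [6], who attain the oracle rate $\sqrt{s/n}$ for the inverse correlation matrix when $n\gtrsim s\ln p$. They assume bounded eigenvalues, bounded absolute row sums of $\Sigma_0$, and no weak edges. The oracle theorems of [7, 8] depend on norms of $\Sigma_0$ and of an inverse Hessian. A recent extension to dependent data [9] also concerns local solutions.

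Guarantees without a condition number are known for other procedures. These include neighborhood searches for the graph [10, 11] and a density estimator with total variation error $O(r_n)$ [12]. For the $\ell_1$ penalty, [13] bounds the Bhattacharyya risk by a multiple of $\|\Omega_0\|_1\sqrt{\ln p/n}$, which can be arbitrarily large with one edge.

In this paper we remove all three assumptions of [5, Theorem 1], improve its rate, and identify the minimizer. The objective function is unchanged. Sec. 2 defines the estimator and Sec. 3 states the results. Proofs are in Secs. 4 and 5, and Sec. 6 gives examples that delimit the results.

## 2. PRELIMINARIES AND BACKGROUND

### 2.1. Notation

We write $|A|$, $\|A\|$ and $\|A\|_F$ for the determinant, operator norm and Frobenius norm. Spaces of Hermitian matrices are real vector spaces. For $\Omega\succ0$, the relative Frobenius norm is $\|\Delta\|_\Omega=\|\Omega^{-1/2}\Delta\Omega^{-1/2}\|_F$. It satisfies

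$$\Omega\preceq\gamma\Omega'\ \Longrightarrow\ \|\Delta\|_{\Omega'}\le\gamma\|\Delta\|_\Omega .\tag{1}$$

In particular, $\|\Delta\|_F\le\|\Omega\|\,\|\Delta\|_\Omega$.

Let $\theta_i$ be the eigenvalues of $\Omega'^{-1}\Omega$, and let $f(\theta)=\theta-1-\ln\theta$. The Bhattacharyya distance and Kullback–Leibler divergence between the corresponding Gaussian laws are

$$\mathcal B(\Omega,\Omega')=\sum_i\ln\frac{1+\theta_i}{2\sqrt{\theta_i}},\qquad \mathcal K(\Omega',\Omega)=\sum_i f(\theta_i).\tag{2}$$

All summands are nonnegative, so

$$\mathcal B(\Omega,\Omega')\le R\ \Longrightarrow\ \gamma^{-1}\Omega'\preceq\Omega\preceq\gamma\Omega',\qquad\gamma=4e^{2R}.\tag{3}$$

A summand of $\mathcal B$ equals $-\frac12\ln(1-y^2)\ge y^2/2$, where $y=(\theta_i-1)/(\theta_i+1)$. Thus $\sum_i\min\{(\theta_i-1)^2,1\}\le18\mathcal B$, and

$$18\mathcal B(\Omega,\Omega')<1\ \Longrightarrow\ \|\Omega-\Omega'\|_{\Omega'}^2\le18\mathcal B(\Omega,\Omega').\tag{4}$$

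With $\delta=\|\Omega-\Omega'\|_{\Omega'}$, we also have

$$\mathcal K(\Omega',\Omega)\ge f(1+\delta),\qquad \mathcal K(\Omega',\Omega)\le\delta^2\ \text{ if }\delta\le\tfrac12,\tag{5}$$

because $f(1+y)/y^2$ decreases on $(-1,\infty)$.

### 2.2. SCAD-Penalized Log-Likelihood

Let $\hat\Sigma$ be the average of $xx^H$ over the $n$ samples. The objective of [5] is twice

$$F=\ell+\mathcal P,\qquad \ell(\Omega)=\operatorname{tr}(\hat\Sigma\Omega)-\ln|\Omega|,\qquad \mathcal P(\Omega)=\sum_{i<j}P_\lambda(|\Omega_{ij}|).\tag{6}$$

Here, for $a>2$ and $b=(a+1)/2$,

$$P_\lambda(\theta)=\begin{cases}\lambda\theta,&0\le\theta\le\lambda,\\ \dfrac{2a\lambda\theta-\theta^2-\lambda^2}{2(a-1)},&\lambda<\theta<a\lambda,\\ b\lambda^2,&\theta\ge a\lambda.\end{cases}\tag{7}$$

This function is continuous and nondecreasing. We will repeatedly use the identity

$$\ell(\Omega)+\ell(\Omega')-2\ell\big(\tfrac12(\Omega+\Omega')\big)=2\mathcal B(\Omega,\Omega').\tag{8}$$

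**Remark 1.** If $n<p$, then $F$ is unbounded below, as one sees by adding to $\Omega$ a large multiple of $uu^H$ with $\hat\Sigma u=0$. A local minimizer must therefore be selected. We take any

$$\hat\Omega\in\arg\min_{\Omega\in\mathcal D_K}F(\Omega),\qquad \mathcal D_K=\{\Omega\succ0:\mathcal P(\Omega)\le K\lambda^2\}.\tag{9}$$

The set $\mathcal D_K$ imposes no norm bound, and its constraint will turn out to be inactive. For $K=2ap^2$ it is the whole positive definite cone. □

## 3. THEORETICAL ANALYSIS

Let $p\ge2$. We use the following assumptions.

**(B1)** The true edge set $\mathcal E_0$ has at most $s$ elements, where $1\le s\le p(p-1)/2$.

**(B2)** $\Sigma_0\succ0$ and $\max_i\Sigma_{0ii}\le\nu$, where $\nu\ge1$.

Assumption (B2) only fixes the scale of the data. Put $D_0=\operatorname{diag}(\Omega_0)$ and $\rho=\|D_0^{-1/2}\Omega_0D_0^{-1/2}\|\ge1$. Call an edge *weak* if its absolute partial correlation satisfies

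$$|\Omega_{0ij}|/\sqrt{\Omega_{0ii}\Omega_{0jj}}<12a\nu\rho\lambda,\tag{10}$$

and let $s_w\le s$ be the number of weak edges.

The factor $\rho$ is at most the condition number of $\Sigma_0$. It is also at most the chromatic number of the graph, because a positive semidefinite matrix with $\chi$ identity diagonal blocks has norm at most $\chi$. Thus $\rho\le2$ for trees and rectangular grids, however close to singular $\Sigma_0$ is.

**Theorem 1 (Consistency).** Let $\tau>0$. There are constants $C_1,C_2$, depending only on $a,\nu,\tau$, with the following property. Suppose that (B1)–(B2) hold and

$$\lambda\ge C_1\sqrt{\ln p/n},\qquad K\ge3as,\qquad n\ge C_1(\sqrt K+\ln p).\tag{11}$$

Then, with probability at least $1-p^{-\tau}$, the minimum in (9) is attained and every minimizer $\hat\Omega$ satisfies the following.

(i) $\mathcal P(\hat\Omega)<3as\lambda^2$. Hence $\hat\Omega$ is a local minimizer of $F$ on the whole positive definite cone.

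(ii) We have

$$\mathcal B(\hat\Omega,\Omega_0)\le C_2\Big(\frac pn+s\lambda^2\Big).\tag{12}$$

(iii) If also $9as\lambda^2\le1$, then

$$\frac{\|\hat\Omega-\Omega_0\|_F^2}{\|\Omega_0\|^2}\le\|\hat\Omega-\Omega_0\|_{\Omega_0}^2\le C_2\Big(\frac{p+s}{n}+s_w\lambda^2\Big).\quad\bullet\tag{13}$$

The oracle estimator $\Omega^o$ minimizes $\ell$ over the positive definite matrices whose off-diagonal support lies in $\mathcal E_0$.

**Theorem 2 (Sparsistency).** The constants $C_1,C_2$ can be chosen so that the following also holds. Assume (B1)–(B2), $s_w=0$, and

$$n\ge C_1(s+\ln p),\qquad\lambda\ge C_1\eta,\qquad\eta:=\sqrt{\ln p/n}+s/n.\tag{14}$$

Then the following statements hold with probability at least $1-p^{-\tau}$.

(i) $\Omega^o$ exists, has edge set exactly $\mathcal E_0$, and is a strict local minimizer of $F$. Moreover, $\|\Omega^o-\Omega_0\|_{\Omega_0}^2\le C_2(p+s)/n$.

(ii) If (11) holds and $9as\lambda^2\le1$, then $\Omega^o$ is the unique solution of (9). $\bullet$

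**Remark 2.** Take $\lambda=C_1\sqrt{\ln p/n}$ and $K=(n/2C_1)^2$, neither of which requires knowledge of $s$. Theorem 1 then compares with [5] as follows.

| | [5, Theorem 1] | Theorem 1(iii) | Theorem 1(ii) |
|---|---|---|---|
| Eigenvalue bounds | required | none | none |
| Minimum edge size | $\gtrsim r_n$ | none | none |
| Sample size | $n\gg(p+s)\ln p$ | $n\gtrsim s\ln p$ | $n\gtrsim\sqrt s+\ln p$ |
| Loss | squared Frobenius | squared relative Frobenius | Bhattacharyya |
| Order of $n\times$ error | $(p+s)\ln p$ | $p+s+s_w\ln p$ | $p+s\ln p$ |

Under the eigenvalue bounds of [5], the two Frobenius losses are equivalent. When $n\gtrsim p$, and hence throughout the regime of [5], $\hat\Omega$ is the global minimizer of $F$. Compared with [6], the bound (13) gives the oracle rate at the same order of sample size. It needs no eigenvalue or row-sum assumption, and it allows weak edges. □

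**Remark 3.** Both theorems also hold for real Gaussian data and real symmetric $\Omega$. Lemmas 1 and 2 below do not involve the data and apply to real symmetric subspaces. In the likelihood ratio and Gamma tail bounds, $n$ is replaced by $n/2$, which changes only the constants. □

## 4. PROOF OF THEOREM 1

We first bound the likelihood ratio uniformly over the true covariance (Lemmas 1–3). We then show that any matrix with a small penalty can be made sparse at little cost in likelihood (Lemma 4).

The overall plan follows the null-consistency approach of Zhang and Zhang [14] for concave-penalized regression. Passing to a midpoint is a familiar device in likelihood theory [15]. Lemma 1 quantifies the kind of generic rank condition used in [16] to prove that maximum likelihood estimates exist. Its two-step proof is modeled on Amitsur's lemma on locally linearly dependent operators; see [17].

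In Lemmas 1–3, $\mathcal V$ is a space of $q\times q$ Hermitian matrices of dimension $k\ge1$. We put $m=\lceil2\sqrt k\rceil\le\min(2q,3\sqrt k)$ and $\kappa=10^5q^4$.

**Lemma 1.** Let $Z\in\mathbb C^{q\times2m}$ have independent $\mathcal N_c(0,1)$ entries. With probability at least $1/2$,

$$\kappa^{-1}\operatorname{tr}M\le\operatorname{tr}(Z^HMZ)\le\kappa\operatorname{tr}M\quad\text{for all }M\in\mathcal V,\ M\succeq0.\quad\bullet\tag{15}$$

*Proof.* Split $Z=[Z_1\ Z_2]$ into halves, and let $z_1,\dots,z_m$ be the columns of $Z_1$. Take a Frobenius-orthonormal basis $E_1,\dots,E_k$ of $\mathcal V$. Put $\Phi(z)=[E_1z\ \cdots\ E_kz]$ and $\Phi_i=\Phi(e_i)$, so that $\sum_i\Phi_i^H\Phi_i=I_k$. With $\varepsilon=(8020qm^2)^{-1}$, define

$$G=\sum_j\Phi(z_j)^H\Phi(z_j),\qquad R=(\varepsilon I+G)^{-1},\qquad A=\sum_j\Phi(z_j)R\Phi(z_j)^H.$$

Each summand of $A$ is at most $I$. Hence $0\preceq A\preceq mI$, and $\operatorname{tr}A=\operatorname{tr}(GR)\le k$.

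Write $\operatorname{tr}(GR)=\sum_{i,j}\bar z_{ij}\operatorname{tr}(\Phi_i^H\Phi(z_j)R)$. Gaussian integration by parts with Wirtinger derivatives reads $\mathbb E[\bar z g]=\mathbb E[\partial g/\partial z]$. It applies here because $\|R\|\le1/\varepsilon$. Since $\partial R/\partial z_{ij}=-R\Phi(z_j)^H\Phi_iR$, it gives

$$k\ge\mathbb E\operatorname{tr}(GR)=\mathbb E\operatorname{tr}(QR),\qquad Q:=\sum_i\Phi_i^H(mI-A)\Phi_i\succeq0.$$

With probability at least $0.9$, therefore, $\operatorname{tr}(QR)\le10k$, and so $Q\preceq10k(\varepsilon I+G)$.

Let $\Pi$ project onto the eigenvectors of $A$ with eigenvalue above $m/2$. Its rank is $d\le2k/m\le m/2$. Evaluating the last matrix inequality at the coordinate vector of $M\in\mathcal V$ gives

$$\tfrac m2\|(I-\Pi)M\|_F^2\le10k\big(\varepsilon\|M\|_F^2+\|MZ_1\|_F^2\big).$$

As $M$ is Hermitian, $N=M-\Pi M\Pi$ satisfies

$$\|N\|_F^2\le2\|(I-\Pi)M\|_F^2\le10m\big(\varepsilon\|M\|_F^2+\|MZ_1\|_F^2\big).\tag{16}$$

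Given $Z_1$, the compression of $Z_2Z_2^H$ to the range of $\Pi$ is complex Wishart. The trace of its inverse has mean $d/(m-d)\le1$ [18]. Thus, with probability at least $0.9$, for all $M$,

$$\|\Pi M\Pi\|_F^2\le10\|\Pi M\Pi Z_2\|_F^2\le20\|MZ_2\|_F^2+20\|Z\|_F^2\|N\|_F^2.$$

This is trivial if $d=0$. Also, $\|Z\|_F^2\le20qm$ with probability at least $0.9$. On these three events, (16) gives

$$\|M\|_F^2\le20\|MZ_2\|_F^2+4010qm^2\big(\varepsilon\|M\|_F^2+\|MZ_1\|_F^2\big),$$

so $\|M\|_F^2\le8020qm^2\|MZ\|_F^2$.

For $M\succeq0$ we have $\|MZ\|_F^2\le\|M\|_F\operatorname{tr}(Z^HMZ)$ and $\operatorname{tr}M\le q\|M\|_F$. This proves the lower bound in (15). The upper bound follows from $\|Z\|_F^2\le40q^2$. ■

**Lemma 2.** Suppose $I\in\mathcal V$. For $r>0$, let $\mathcal S_r=\{\Theta\in\mathcal V:\Theta\succ0,\ \mathcal K(\Theta,I)\le r\}$. There is a finite set $\mathcal N\subset\mathcal S_r$ such that every $\Theta\in\mathcal S_r$ has some $\Theta'\in\mathcal N$ with $\mathcal K(\Theta,\Theta')\le r/2$. For an absolute constant $c_0$,

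$$\ln\operatorname{card}\mathcal N\le\begin{cases}c_0k,&r\le1,\\ c_0k\ln(eq)+4mr,&r>1.\end{cases}\quad\bullet$$

*Proof.* Let $r\le1$. Members of $\mathcal S_r$ have eigenvalues in $[1/4,e^2]$, so they lie in a Frobenius ball of radius $O(\sqrt r)$ about $I$. A maximal $\sqrt r/8$-separated subset has $e^{O(k)}$ elements. It has the required property by (1) and (5).

For $r>1$ we use the packing argument behind Fano's inequality. Let $\mathbb P_\Theta$ be the law of $Y=\Theta^{-1/2}Z$. Let $\mathcal A_\Theta$ be the set of $Y$ such that

$$\kappa^{-1}\operatorname{tr}(\Theta^{-1}M)\le\operatorname{tr}(Y^HMY)\le\kappa\operatorname{tr}(\Theta^{-1}M)\quad\text{for all }M\in\mathcal V,\ M\succeq0.$$

Lemma 1, applied to $\Theta^{-1/2}\mathcal V\Theta^{-1/2}$, gives $\mathbb P_\Theta(\mathcal A_\Theta)\ge1/2$. For $\Theta\in\mathcal S_r$, the data processing inequality yields

$$2mr\ge\mathrm{KL}(\mathbb P_\Theta\|\mathbb P_I)\ge-\tfrac12\ln\mathbb P_I(\mathcal A_\Theta)-\ln2 .$$

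Hence $\mathbb P_I(\mathcal A_\Theta)\ge e^{-4mr}/4$. A maximal family $\{\Theta_j\}\subset\mathcal S_r$ with pairwise disjoint sets $\mathcal A_{\Theta_j}$ therefore has at most $4e^{4mr}$ members.

Assign each $\Theta\in\mathcal S_r$ to a cell $j$ for which $\mathcal A_\Theta$ meets $\mathcal A_{\Theta_j}$. Taking $M=\Theta$ and $M=\Theta_j$ at a common point gives

$$\operatorname{tr}(\Theta_j^{-1}\Theta)\le\gamma,\qquad\operatorname{tr}(\Theta^{-1}\Theta_j)\le\gamma,\qquad\gamma=\kappa^2q.$$

Thus $\|\Theta\|_{\Theta_j}\le\gamma$ and $\Theta_j\preceq\gamma\Theta$. In the norm $\|\cdot\|_{\Theta_j}$, cell $j$ has a $1/(2\gamma)$-net of at most $(1+4\gamma^2)^k$ of its own points. By (1) and (5), the net point $\Theta'$ nearest to $\Theta$ satisfies $\mathcal K(\Theta,\Theta')\le1/4$. Take the union of these nets. ■

**Lemma 3.** Form $\ell$ from $n$ independent samples of $\mathcal N_c(0,\Theta_0^{-1})$, where $\Theta_0\in\mathcal V$. Let $\Lambda=\ell(\Theta_0)-\inf\{\ell(\Theta):\Theta\in\mathcal V,\ \Theta\succ0\}$. Then

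$$\mathbb P(\Lambda>r)\le\exp(c_0k-nr/2)\qquad(0<r\le1),\tag{17}$$

$$\mathbb P(\Lambda>r)\le\exp\big(c_0k\ln(eq)-nr/4\big)\qquad(r>0,\ n\ge48\sqrt k).\quad\bullet\tag{18}$$

*Proof.* After a congruence we may assume $\Theta_0=I$. For $v\in[0,1]$, put

$$S_v=(1-v)I+v\hat\Sigma,\qquad g_v(\Theta)=\operatorname{tr}(S_v(I-\Theta))+\ln|\Theta|.$$

Let $\Lambda(v)$ be the supremum of $g_v$ over positive definite $\Theta\in\mathcal V$. This function is convex and nonnegative, with $\Lambda(0)=0$ and $\Lambda(1)=\Lambda$. For $v<1$ the supremum is attained, because $S_v\succ0$. So $\Lambda(\cdot)$ is continuous on $[0,1)$.

Suppose $\Lambda>r$. Then $\Lambda(v)>r$ for $v$ near $1$, and hence $\Lambda(v)=r$ for some $v\in(0,1)$. The maximizer $\Theta$ at this $v$ satisfies $\operatorname{tr}(S_vM)=\operatorname{tr}(\Theta^{-1}M)$ for all $M\in\mathcal V$. Consequently

$$g_v(\Theta')=\mathcal K(\Theta,I)-\mathcal K(\Theta,\Theta')\qquad(\Theta'\in\mathcal V,\ \Theta'\succ0).$$

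It follows that $\mathcal K(\Theta,I)=r$, and that $g_v(\Theta')\ge r/2$ for some $\Theta'$ in the nonrandom set $\mathcal N$ of Lemma 2. Since $g_v=(1-v)g_0+vg_1$ and $g_0\le0$, also $g_1(\Theta')\ge r/2$.

For fixed $\Theta'$, the variable $e^{ng_1(\Theta')}$ is a likelihood ratio and has mean one. Therefore $\mathbb P(\Lambda>r)\le\operatorname{card}(\mathcal N)e^{-nr/2}$. Finally, $n\ge48\sqrt k$ implies $4m\le n/4$. ■

A *false edge* of $\Omega$ is a pair $\{i,j\}\notin\mathcal E_0$, $i\ne j$, with $\Omega_{ij}\neq0$. Let $\mathcal Q(\Omega)$ be the part of $\mathcal P(\Omega)$ due to false edges. Let $L(\Omega)$ count the edges of $\mathcal E_0$ with $|\Omega_{ij}|<a\lambda$.

Lemmas 4–6 are deterministic, and in them we assume $0<\hat\Sigma_{ii}\le2\nu$ for all $i$. The next lemma uses pipage rounding [19]. Entrywise rounding also appears in [13], where $\Omega_0$ must be positive definite by a margin. We avoid such a margin by re-optimizing the diagonal.

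**Lemma 4.** For every $\Omega\succ0$ there is $\Omega'\succ0$ with at most $1+128\nu^2\mathcal Q(\Omega)/\lambda^2$ false edges and $\ell(\Omega')\le\ell(\Omega)+\mathcal Q(\Omega)/8$. $\bullet$

*Proof.* For Hermitian $B$ with zero diagonal, let $\varphi(B)$ be the minimum of $\ell(B+D)$ over real diagonal $D$ with $B+D\succ0$. Hadamard's inequality gives $\ell(B+D)\ge\sum_i(\hat\Sigma_{ii}D_{ii}-\ln D_{ii})$, and $\ell$ diverges at singular matrices. So a minimizer $D(B)$ exists for every $B$. The Hessian in $D$ is positive definite, so $D(B)$ is unique and smooth in $B$.

Stationarity shows that $\Psi=(B+D(B))^{-1}$ has $\Psi_{ii}=\hat\Sigma_{ii}\le2\nu$. For Hermitian $E$ with zero diagonal and small $v$, we have $\varphi(B+vE)\le\ell(B+D(B)+vE)$, with equality at $v=0$. Hence, at every $B$,

$$\frac{d^2}{dv^2}\varphi(B+vE)\Big|_{v=0}\le\|\Psi^{1/2}E\Psi^{1/2}\|_F^2\le\Big(2\nu\sum_{i,j}|E_{ij}|\Big)^2.$$

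Put $h=\lambda/(128\nu^2)$. With sums over unordered pairs outside $\mathcal E_0$, define

$$\psi(B)=\varphi(B)+16\nu^2\sum|B_{ij}|(h-|B_{ij}|)_+,\qquad\mu(B)=\sum\min(|B_{ij}|/h,1).$$

Start from the off-diagonal part $B$ of $\Omega$. Suppose two of these pairs have moduli $y,y'\in(0,h)$. Change the moduli to $y+v$ and $y'-v$, keeping the phases and staying within $[0,h]$. Along this segment $\varphi''\le64\nu^2$, while the added term has second derivative $-64\nu^2$. Thus $\psi$ is concave, and moving to one of the endpoints does not increase it.

Such a move preserves $\mu$ and reduces the number of moduli in $(0,h)$. Repeat until at most one remains. The resulting $B'$ has at most $1+\mu(B)$ false edges, and

$$\varphi(B')\le\psi(B)\le\ell(\Omega)+16\nu^2h^2\mu(B).$$

Since $P_\lambda(\theta)\ge\lambda\min(\theta,h)$, we have $\mu(B)\le\mathcal Q(\Omega)/(\lambda h)$. Take $\Omega'=B'+D(B')$. ■

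**Lemma 5.** Let $\Omega_*\succ0$ have no false edges. Let $\alpha\ge0$, $K'\ge0$ and $0\le\beta\le\lambda^2/(1024\nu^2)$. Suppose every $\Omega'\succ0$ with $t\le1+128\nu^2K'$ false edges satisfies

$$\ell(\Omega')\ge\ell(\Omega_*)-\alpha-\beta t.\tag{19}$$

If $F(\Omega)\le F(\Omega_*)$ and $\mathcal Q(\Omega)\le K'\lambda^2$, then

$$2\mathcal B(\Omega,\Omega_*)+\tfrac12\mathcal Q(\Omega)\le2\alpha+2\beta+b\lambda^2L(\Omega).\quad\bullet\tag{20}$$

*Proof.* The midpoint $\bar\Omega=(\Omega+\Omega_*)/2$ has $\mathcal Q(\bar\Omega)\le\mathcal Q(\Omega)$. Lemma 4 and (19) give

$$\ell(\bar\Omega)\ge\ell(\Omega_*)-\alpha-\beta-\mathcal Q(\Omega)/4.$$

A true edge not counted by $L(\Omega)$ carries the maximal penalty $b\lambda^2$. So $F(\Omega)\le F(\Omega_*)$ implies $\ell(\Omega)\le\ell(\Omega_*)+b\lambda^2L(\Omega)-\mathcal Q(\Omega)$. Substitute both bounds in (8). ■

**Lemma 6.** Suppose $0\prec\Omega_*\preceq2\Omega_0$ and $|\Omega_{*ij}-\Omega_{0ij}|\le|\Omega_{0ij}|/4$ on $\mathcal E_0$. If $18\mathcal B(\Omega,\Omega_*)<1$, then

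$$a^2\lambda^2\big(L(\Omega)-s_w\big)\le\mathcal B(\Omega,\Omega_*).\quad\bullet\tag{21}$$

*Proof.* Put $\Delta=\Omega-\Omega_*$. Since $\Omega_{0ii}\ge1/\nu$, an edge that is not weak has $|\Omega_{0ij}|\ge12a\lambda$. If such an edge is counted by $L(\Omega)$, then

$$|\Delta_{ij}|\ge|\Omega_{0ij}|/2\ge6a\rho\lambda\sqrt{\Omega_{0ii}\Omega_{0jj}}.$$

Using $\Omega_*\preceq2\Omega_0\preceq2\rho D_0$ with (1) and (4), we obtain

$$72a^2\rho^2\lambda^2(L(\Omega)-s_w)\le\|\Delta\|_{D_0}^2\le4\rho^2\|\Delta\|_{\Omega_*}^2\le72\rho^2\mathcal B(\Omega,\Omega_*).\quad■$$

*Proof of Theorem 1.* We first choose a constant $C_3$ large in terms of $\tau$, and then $C_1$ large in terms of $a,\nu,\tau,C_3$. Each of the four events below fails with probability at most $p^{-\tau}/8$.

*The diagonal.* Let $J_0$ be the set of nodes incident to $\mathcal E_0$. The other coordinates are mutually independent and independent of those in $J_0$. Obtain $\Omega_1$ from $\Omega_0$ by replacing $\Omega_{0ii}$ with $1/\hat\Sigma_{ii}$ for $i\notin J_0$.

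Put $u_i=\hat\Sigma_{ii}/\Sigma_{0ii}$, so that $nu_i$ is Gamma$(n,1)$. Chernoff's bound gives $\mathbb P(f(u_i)>y)\le2e^{-ny}$, and hence $\mathbb Ee^{nf(u_i)/2}\le3$. Our first two events are

$$\tfrac12\le u_i\le2\ \text{ for all }i,\qquad \ell(\Omega_0)-\ell(\Omega_1)=\sum_{i\notin J_0}f(u_i)\le C_3p/n.\tag{22}$$

They fail with probabilities at most $2pe^{-n/6}$ and $3^pe^{-C_3p/2}$. On them, $\hat\Sigma_{ii}\le2\nu$, $\Omega_1\preceq2\Omega_0$, and

$$\|\Omega_1-\Omega_0\|_{\Omega_0}^2=\sum_{i\notin J_0}(u_i^{-1}-1)^2=O(p/n).\tag{23}$$

*Sparse competitors.* Fix a set $T$ of $t$ pairs outside $\mathcal E_0$. There are at most $p^{2t}$ such sets. Let $J$ be the set of nodes incident to $\mathcal E_0\cup T$. The Hermitian matrices on $J$ supported on $\mathcal E_0\cup T$ and the diagonal form a space of dimension at most $4(s+t)$. This space contains the inverse covariance matrix of $x_J$. Let $\Lambda_T$ be the corresponding statistic of Lemma 3, with $\Lambda_T=0$ if $J$ is empty.

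A matrix $\Omega'$ with false edge set $T$ is block diagonal, with one block on $J$ and singletons elsewhere. On each singleton $\Omega_1$ minimizes $\ell$, and on $J$ it does at least as well as $\Omega_0$. Thus $\ell(\Omega')\ge\ell(\Omega_1)-\Lambda_T$.

For $t\le1+128\nu^2K$, condition (11) allows us to use (18) with $r=C_3(s+t)\ln p/n$. A union bound over $T$ gives the third event:

$$\ell(\Omega')\ge\ell(\Omega_1)-C_3(s+t)\ln p/n\qquad(t\le1+128\nu^2K).\tag{24}$$

When $9as\lambda^2\le1$, we also use (17) with $r=C_3(s+(1+t)\ln p)/n$, which gives the fourth event:

$$\ell(\Omega')\ge\ell(\Omega_1)-C_3\big(s+(1+t)\ln p\big)/n\qquad(t\le1+256a\nu^2s).\tag{25}$$

Here $r\le1$, because $s\ln p/n\le1/(9aC_1^2)$.

*Part (i).* Both $\Omega_0$ and $\Omega_1$ belong to $\mathcal D_K$. By (24), Lemma 5 applies with $\Omega_*=\Omega_1$, $K'=K$, $\beta=C_3\ln p/n$ and $\alpha=s\beta$. Moreover, $\alpha+\beta\le s\lambda^2/8$. Every $\Omega\in\mathcal D_K$ with $F(\Omega)\le F(\Omega_1)$ therefore satisfies

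$$2\mathcal B(\Omega,\Omega_1)+\tfrac12\mathcal Q(\Omega)\le(b+\tfrac14)s\lambda^2<as\lambda^2.\tag{26}$$

By (3) and continuity, this nonempty sublevel set is a compact subset of the positive definite cone. So $\hat\Omega$ exists. Furthermore,

$$\mathcal P(\hat\Omega)\le bs\lambda^2+\mathcal Q(\hat\Omega)<3as\lambda^2\le K\lambda^2,$$

so $\hat\Omega$ is an interior point of $\mathcal D_K$.

*Part (ii).* By (22), Lemma 5 also applies with $\Omega_*=\Omega_0$ and $\alpha$ increased by $C_3p/n$. Hence $2\mathcal B(\hat\Omega,\Omega_0)\le as\lambda^2+2C_3p/n$.

*Part (iii).* By (26), $\mathcal Q(\hat\Omega)<2as\lambda^2$ and $18\mathcal B(\hat\Omega,\Omega_1)<1$. By (25), Lemma 5 applies with $\Omega_*=\Omega_1$, $K'=2as$, $\alpha=C_3(s+\ln p)/n$ and the same $\beta$. Since $b<a^2$, Lemma 6 gives $b\lambda^2L(\hat\Omega)\le bs_w\lambda^2+\mathcal B(\hat\Omega,\Omega_1)$. Therefore

$$\mathcal B(\hat\Omega,\Omega_1)\le2C_3(s+2\ln p)/n+bs_w\lambda^2.$$

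By (1) and (4), $\|\hat\Omega-\Omega_1\|_{\Omega_0}^2\le72\mathcal B(\hat\Omega,\Omega_1)$. Together with (23), this proves (13). ■

## 5. PROOF OF THEOREM 2

We work on the events (22) and on the case $t=0$ of (25). The latter is available because $n\ge C_1(s+\ln p)$. Constants $C$ below depend only on $\nu$ and $\tau$.

*Expansion of the oracle.* Put $\alpha=C_3(s+\ln p)/n$. By (8), any $\Omega$ with no false edges and $\ell(\Omega)\le\ell(\Omega_1)$ has $\mathcal B(\Omega,\Omega_1)\le\alpha$. Thus $\Omega^o$ exists, and it is unique by strict convexity.

Let $\mathcal V_0$ be the space of Hermitian matrices supported on $\mathcal E_0$ and the diagonal of $J_0$. Then $\Delta^o=\Omega^o-\Omega_1$ lies in $\mathcal V_0$, where the norms at $\Omega_0$ and $\Omega_1$ agree. By (4), $\|\Delta^o\|_{\Omega_0}^2\le18\alpha\le1/4$. With (23), this gives the error bound in (i). It also gives $\Omega^o\preceq2\Omega_0$.

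Put $W=\hat\Sigma-\Sigma_0$ and $\langle U,V\rangle=\operatorname{tr}(\Sigma_0U\Sigma_0V)$. The gradient $\Gamma=\hat\Sigma-(\Omega^o)^{-1}$ vanishes on $\mathcal E_0$ and on the diagonal. Apply $(I+X)^{-1}=I-X+X^2(I+X)^{-1}$ on the block $J_0$, with $X=\Sigma_0^{1/2}\Delta^o\Sigma_0^{1/2}$. For Hermitian $U$ whose diagonal vanishes outside $J_0$, this yields

$$\big|\operatorname{tr}(\Gamma U)-\operatorname{tr}(WU)-\langle\Delta^o,U\rangle\big|\le2\|\Delta^o\|_{\Omega_0}^2\|U\|_{\Omega_0}\le C\eta\|U\|_{\Omega_0}.\tag{27}$$

For fixed $U$, the variable $\operatorname{tr}(WU)$ is a weighted sum of independent centered exponential variables. Bernstein's inequality and a $1/2$-net [20] therefore give the following. For a fixed space $\mathcal U$ of dimension $k$, with probability at least $1-2e^{-y}$,

$$|\operatorname{tr}(WU)|\le C\Big(\sqrt{\tfrac{k+y}n}+\tfrac{k+y}n\Big)\|U\|_{\Omega_0}\qquad(U\in\mathcal U).\tag{28}$$

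*True edges.* On $\mathcal V_0$, the real and imaginary parts of $\Delta\mapsto\Delta_{ij}/\sqrt{\Omega_{0ii}\Omega_{0jj}}$ are represented, in the inner product $\langle\cdot,\cdot\rangle$, by nonrandom elements $U$ of norm at most one. Each satisfies $\operatorname{tr}(\Gamma U)=0$. Apply (27) and (28) to them with $y=(\tau+10)\ln p$. Since $s_w=0$ and $\lambda\ge C_1\eta$, every edge of $\mathcal E_0$ satisfies

$$|\Omega^o_{ij}-\Omega_{0ij}|\le C\eta\sqrt{\Omega_{0ii}\Omega_{0jj}}\le|\Omega_{0ij}|/4.\tag{29}$$

In particular, $|\Omega_{ij}^o|\ge9a\lambda$ on $\mathcal E_0$.

*False edges.* Let $T$ consist of $t$ pairs outside $\mathcal E_0$, with $1\le t\le n/\ln p$. Project the Hermitian matrices supported on $T$ onto the orthogonal complement of $\mathcal V_0$, and call the image $\mathcal U_T$. It has dimension at most $2t$. Its elements have zero diagonal outside $J_0$, so they are orthogonal to every matrix without false edges.

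Any Hermitian $\Delta$ whose false edges lie in $T$ is thus an orthogonal sum of some $U\in\mathcal U_T$ and a matrix without false edges. Hence $\operatorname{tr}(\Gamma\Delta)=\operatorname{tr}(\Gamma U)$, $\langle\Delta^o,U\rangle=0$, and $\|U\|_{\Omega_0}\le\|\Delta\|_{\Omega_0}$. Apply (27) and (28) with $y=(\tau+10)t\ln p$. Simultaneously for all such $T$ and $\Delta$, and for a constant $C_4$ depending only on $\tau$,

$$|\operatorname{tr}(\Gamma\Delta)|\le C_4\eta\sqrt t\,\|\Delta\|_{\Omega_0}.\tag{30}$$

All applications of (28) together fail with probability less than $p^{-\tau}/4$.

*Part (i).* A Hermitian $\Delta$ with a single pair of unimodular entries has $\|\Delta\|_{\Omega_0}\le2\nu$. So (30) gives $|\Gamma_{ij}|\le C_4\nu\eta\le\lambda/4$. Consider the set

$$\mathcal O=\{\Omega\succ0:L(\Omega)=0,\ \mathcal Q(\Omega)<\lambda^2\},$$

which is a neighborhood of $\Omega^o$. On $\mathcal O$, the penalty is constant on true edges and equals $\lambda|\Omega_{ij}|$ on false edges. By strict convexity of $\ell$, every $\Omega\in\mathcal O\setminus\{\Omega^o\}$ satisfies

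$$F(\Omega)-F(\Omega^o)>\operatorname{tr}\big(\Gamma(\Omega-\Omega^o)\big)+\mathcal Q(\Omega)\ge0.\tag{31}$$

*Part (ii).* Add the events (24) and (25). Let $\Omega'$ have $t\le1+256a\nu^2s$ false edges. Since $s\eta^2\le1/(9aC_1^2)$, we have $t\ln p\le n$ and $g:=2C_4\eta\sqrt t\le1/2$. With $\delta=\|\Omega'-\Omega^o\|_{\Omega^o}$, relations (1), (5) and (30) give

$$\ell(\Omega')-\ell(\Omega^o)=\operatorname{tr}\big(\Gamma(\Omega'-\Omega^o)\big)+\mathcal K(\Omega^o,\Omega')\ge f(1+\delta)-g\delta\ge g+\ln(1-g)\ge-g^2.$$

So Lemma 5 applies to $\hat\Omega$ with $\Omega_*=\Omega^o\in\mathcal D_K$, $K'=2as$, $\alpha=0$ and $\beta=4C_4^2\eta^2$.

Using $L\le s$ in (20) first gives $18\mathcal B(\hat\Omega,\Omega^o)<9as\lambda^2\le1$. By (29), Lemma 6 then gives $a^2\lambda^2L(\hat\Omega)\le\mathcal B(\hat\Omega,\Omega^o)$. Substituting this in (20), we obtain

$$\mathcal B(\hat\Omega,\Omega^o)+\tfrac12\mathcal Q(\hat\Omega)\le2\beta\le\lambda^2/512.$$

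Hence $L(\hat\Omega)=0$ and $\hat\Omega\in\mathcal O$. By (31), $\hat\Omega=\Omega^o$. ■

## 6. EXAMPLES

**Example 1: the bound (13) requires $s\lambda^2=O(1)$.** Fix $R\ge108a\nu$. Let $p$ be a large power of two, and put

$$s=\frac{p(p-1)}2,\qquad\lambda=\frac{16R}{p-1},\qquad K=2ap^2,\qquad n\ge\frac{C_1^2\ln p}{\lambda^2}.$$

Then (11) holds, $\hat\Omega$ is a global minimizer, and $s\lambda^2=8R\lambda p\le256R^2$.

Let $H$ be the symmetric Sylvester–Hadamard matrix. It has norm $\sqrt p$, and $p^2/4$ of its entries above the diagonal equal $+1$. Take $\Omega_0=2I-R\lambda H$. For large $p$ its eigenvalues lie in $[1,3]$, so $\rho\le3$ and $s_w=0$.

The competitor $\Omega_*=\Omega_0+R\lambda\mathbf 1\mathbf 1^\top$ has at most $s/2$ edges. With probability at least $1-2e^{-n/6}$,

$$\ell(\Omega_*)-\ell(\Omega_0)\le R\lambda\mathbf 1^\top\hat\Sigma\mathbf 1\le2R\lambda p=s\lambda^2/4.$$

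Here $\Omega_1=\Omega_0$, so (24) gives $\ell(\hat\Omega)\ge\ell(\Omega_0)-s\lambda^2/8$. From $F(\hat\Omega)\le F(\Omega_*)$ we obtain

$$\mathcal P(\hat\Omega)\le(b/2+3/8)s\lambda^2\le\tfrac34bs\lambda^2.$$

Thus $L(\hat\Omega)\ge s/4$, and each edge so counted has error at least $R\lambda/2$. With probability tending to one,

$$\|\hat\Omega-\Omega_0\|_F^2\ge R^2s\lambda^2/8.$$

As $R$ is arbitrary, no constant makes (13) valid without a restriction on $s\lambda^2$, even if $s_w$ is replaced by $s$.

**Example 2: the order $\sqrt s$ in the sample size is necessary.** Suppose $p\ge n+1$ and $s\ge n(n+1)/2$. Let all coordinates except $x_{n+1}$ be independent $\mathcal N_c(0,1)$, and put

$$x_{n+1}=c^H(x_1,\dots,x_n)^\top+\sqrt\varepsilon\,w.$$

Here $w\sim\mathcal N_c(0,1)$ is independent, $\varepsilon\le1/2$, and $c$ is drawn once, uniformly from the ball of radius $1/2$ in $\mathbb C^n$. Each such model satisfies (B1)–(B2), and $[\Omega_0]_{n+1,n+1}=1/\varepsilon$.

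The $n$ samples of $(x_1,\dots,x_n)$ almost surely form a basis. Conditionally on them, the samples of $x_{n+1}$ have a density even when $\varepsilon=0$. The marginal law of the data therefore converges in total variation as $\varepsilon\to0$.

For any estimator $\tilde\Omega$, (3) shows that $\mathcal B(\tilde\Omega,\Omega_0)\le R$ forces $\tilde\Omega_{n+1,n+1}\ge(4e^{2R}\varepsilon)^{-1}$. The marginal probability of this event tends to zero. So no estimator has Bhattacharyya loss that is bounded in probability uniformly over (B1)–(B2).

**Example 3: the $\ell_1$ penalty fails with one edge.** Fix $R>0$ and $p\ge n+3$. Put $\gamma=4e^{2R}$, take $\varepsilon<(\gamma p)^{-2}$, and let

$$\Omega_0=I+\varepsilon^{-1}(e_1-e_2)(e_1-e_2)^\top.$$

Let $\tilde\Omega$ minimize $\ell(\Omega)+\lambda\sum_{i<j}|\Omega_{ij}|$, where $\lambda>0$ may depend on the data. Suppose that $\mathcal B(\tilde\Omega,\Omega_0)\le R$.

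Testing (3) on $e_1\pm e_2$ gives $|\tilde\Omega_{12}|\ge1/(2\gamma\varepsilon)$. Optimality under rescaling gives $\operatorname{tr}(\hat\Sigma\tilde\Omega)+\lambda\sum_{i<j}|\tilde\Omega_{ij}|=p$, so $\lambda\le2\gamma\varepsilon p$. By stationarity, the entries of $\tilde\Omega^{-1}-\hat\Sigma$ have modulus at most $\lambda/2$. Choose a unit vector $u$ supported on $\{3,\dots,p\}$ with $\hat\Sigma u=0$. Then

$$\gamma^{-1}\le u^H\tilde\Omega^{-1}u\le p\lambda/2\le\gamma\varepsilon p^2<\gamma^{-1},$$

a contradiction. The lasso loss thus exceeds $R$ for every tuning, whereas the SCAD bound (12) does not depend on $\varepsilon$.

## 7. CONCLUSIONS

The SCAD-penalized Gaussian likelihood needs neither eigenvalue bounds nor a minimum edge strength to estimate $\Omega_0$ accurately. It attains the oracle Frobenius rate with a logarithmic charge only for weak edges, and for $n\gtrsim p$ this holds for its global minimizer.

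These guarantees are statistical. We give no efficient algorithm for (9), whereas [6–8] analyze computable estimators. Under their stronger assumptions, [7, 8] also allow sample sizes governed by the maximum degree instead of $s$. We have not determined whether the term $s/n$ in (14) is necessary.
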